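# Sharp Relaxation Bounds for Bregman's Method for Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which parameters can be used in the relaxed Bregman method of De Pierro and Iusem for linear inequality constraints. Let $\sigma$ be the symmetry coefficient of the objective. For every essentially smooth Bregman function of at least two variables, the threshold for convergence on all feasible problems is exactly $1+\sigma$: each larger constant parameter produces a periodic orbit on some strictly feasible problem. The value $1+\sigma$ itself is allowed for nonquadratic, separable, twice continuously differentiable Bregman functions on $\mathbb R^n$. For every Bregman function, the usual positive lower bound on the parameters is replaced by the divergence of a series. Finally, for strongly convex objectives with Lipschitz gradient, almost cyclical control and parameters bounded away from zero, convergence is proved slightly beyond the range which guarantees dual ascent, by an explicit margin that depends on the matrix.

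**Key Words.** Bregman's method, row-action methods, overrelaxation, vanishing relaxation parameters, symmetry coefficient, entropy optimization.

## 1. Introduction

This paper concerns the problem

$$\min f(x), \tag{1a}$$
$$\text{s.t. } Ax\le b,\qquad x\in\bar S, \tag{1b}$$

where $A$ is an $m\times n$ matrix and $f$ is a Bregman function with zone $S\subseteq\mathbb R^n$ (Definition 2.1). Standard examples are positive-definite quadratics, the entropy $\sum_j x_j\ln x_j$, and $\sum_j|x_j|^p$ with $p>1$.

Bregman's method (Refs. 1 and 2), which extends Hildreth's quadratic programming procedure (Ref. 3), treats one constraint $i(k)$ at iteration $k$. It uses projections with respect to

$$D(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle. \tag{2}$$

De Pierro and Iusem (Ref. 4) introduced a relaxed version, in which the projection multiplies the residual of the current constraint by $1-\alpha_k$. Their main theorem gives convergence for $0<\epsilon\le\alpha_k\le1$ under almost cyclical control. For quadratics, any compact subset of $(0,2)$ may be used (Ref. 5). Section 6 of Ref. 4 asks whether overrelaxation also converges for functions defined on all of $\mathbb R^n$, or under some condition weaker than the symmetry of $D$.

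The method was later absorbed into general theories of dual ascent (Refs. 6–8). The work closest to ours is that of Kiwiel (Ref. 8), who allows nondifferentiable objectives and requires only that each constraint be used infinitely often. His relaxation factors stay bounded away from zero, and overrelaxed steps are subject to a sufficient ascent test. A safeguard in the same spirit is used for the overrelaxed Sinkhorn algorithm in Ref. 9. These results do not tell what happens when the test fails or when the parameters tend to zero.

Our answers involve the symmetry coefficient of Bauschke, Bolte and Teboulle (Ref. 10),

$$\sigma=\sigma(f)=\inf\{D(y,x)/D(x,y):x,y\in S,\ x\ne y\}\in[0,1]. \tag{3}$$

If $\epsilon\le\alpha_k\le1+\sigma-\epsilon$, sufficient ascent is automatic. Convergence in that range, and the freedom in the order of the constraints, are therefore essentially contained in the earlier theory. We add the following results.

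(a) *The parameters may tend to zero* (Theorem 4.1). For every Bregman function, the lower bound $\epsilon$ can be replaced by the divergence of one series for each constraint. For quadratics and the entropy, it suffices that $\sum_{i(k)=i}\alpha_k=\infty$. For $\sum_j|x_j|^p$ with $p>2$, it suffices that $\sum_{i(k)=i}\alpha_k^{p-1}=\infty$, and the exponent cannot be lowered (Theorem 6.2).

(b) *The parameters may reach $1+\sigma$*, where sufficient ascent can fail, for a class which contains all nonquadratic separable $C^2$ Bregman functions on $\mathbb R^n$ (Proposition 2.2 and Theorem 4.1).

(c) *For a fixed matrix, ascent is not needed* (Theorem 5.1). Let $f$ be $\mu$-strongly convex with $M$-Lipschitz gradient, $\mu<M$. Ascent is guaranteed over this class only up to $1+\sqrt{\mu/M}$. Under almost cyclical control and with $\alpha_k\ge\epsilon$, the method converges in an explicit, slightly larger range.

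(d) *The threshold $1+\sigma$ is exact for each function* (Theorem 6.1). If $n\ge2$ and $f$ is essentially smooth, every constant parameter above $1+\sigma$ makes the cyclic method periodic on some strictly feasible problem. This answers the question of Ref. 4. Among such functions, only the quadratics allow all of $(0,2)$ on all problems. For the entropy, and for some functions defined on all of $\mathbb R^n$, no parameter above $1$ works on all problems.

Sections 2 and 3 introduce the functions and the algorithm. Section 4 proves (a) and (b), Section 5 proves (c), and Section 6 contains the counterexamples. Section 7 indicates what remains open.

We write $\|\cdot\|$ for the Euclidean norm, $a^i\ne0$ for the rows of $A$, and $e^i$ for the unit vectors of $\mathbb R^m$. Also,

$$C=\{x:Ax\le b\},\qquad s_i(x)=b_i-\langle a^i,x\rangle .$$

## 2. Bregman Functions and Their Asymmetry

**Definition 2.1.** Let $S\subseteq\mathbb R^n$ be nonempty, open and convex. We say that $f:\bar S\to\mathbb R$ is a Bregman function with zone $S$ if:

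(i) $f$ is continuous and strictly convex on $\bar S$, and continuously differentiable on $S$;

(ii) the sublevel sets of $D(\cdot,y)$ in $\bar S$ and of $D(x,\cdot)$ in $S$ are bounded, for all $y\in S$ and $x\in\bar S$;

(iii) $D(y,y^k)\to0$ whenever $y^k\in S$ and $y^k\to y$.

It is *essentially smooth* if $\|\nabla f(y^k)\|\to\infty$ whenever $y^k\in S$ tends to a boundary point of $S$.

Essential smoothness holds for the entropy, and whenever $S=\mathbb R^n$. From (2), for $x,y\in S$ and $v\in\bar S$,

$$D(x,y)+D(y,x)=\langle\nabla f(y)-\nabla f(x),y-x\rangle, \tag{4}$$
$$D(v,y)-D(v,x)=D(x,y)+\langle\nabla f(y)-\nabla f(x),x-v\rangle. \tag{5}$$

The definition in Refs. 2 and 4 has one more condition, which is known to be redundant (Ref. 12). We use it in the following form.

**Proposition 2.1.** Given $R,t>0$, there is $\nu>0$ such that $D(x,y)\ge\nu$ for all $x\in\bar S$, $y\in S$ with $\|x\|,\|y\|\le R$ and $\|x-y\|\ge t$.

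**Proof.** The gradient inequality at $y$, applied to $(x+y)/2$, gives
$$D(x,y)\ge f(x)+f(y)-2f((x+y)/2).$$
The right-hand side is continuous and positive on the compact set of pairs in $\bar S\times\bar S$ satisfying the stated bounds. □

For $R>0$ and $t\ge0$, define, with $\inf\emptyset=\infty$,

$$\omega_R(t)=\min\Big\{1,\ \inf\{\|\nabla f(x)-\nabla f(y)\|:x,y\in S,\ \|x\|,\|y\|\le R,\ \|x-y\|\ge t\}\Big\}. \tag{6}$$

This function is nondecreasing. By (4) and Proposition 2.1, it is positive for $t>0$.

We shall use two known facts about (3). For essentially smooth $f$, we have $\sigma=1$ if and only if $f$ is a quadratic function on $\mathbb R^n$ (Ref. 11, Proposition 3.3). For $\sum_jx_j^4$, we have $\sigma=2-\sqrt3$ (Ref. 10, and Ref. 11, Proposition 2.3).

**Definition 2.2.** An ordered pair $(x,y)$ of distinct points of $S$ is *extremal* if $D(y,x)=\sigma D(x,y)$. A Bregman function is *oriented* if $S=\mathbb R^n$ and there is a continuous $\Phi:\mathbb R^n\to\mathbb R$ with $\Phi(y)>\Phi(x)$ for every extremal pair $(x,y)$.

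**Proposition 2.2.** Let $f(x)=\sum_j\varphi_j(x_j)$ be a nonquadratic Bregman function with zone $\mathbb R^n$. Assume that each $\varphi_j'$ has everywhere a derivative $\varphi_j''$, possibly $+\infty$, which is continuous as a map into $[0,+\infty]$. Then $f$ is oriented. In particular, $\sum_j|x_j|^p$ is oriented for $p>1$, $p\ne2$.

**Proof.** If $\sigma=0$, there are no extremal pairs. Since $f$ is not quadratic, we may thus assume that $0<\sigma<1$. Write $D(y,x)-\sigma D(x,y)=\sum_jE_j(x_j,y_j)$, where
$$E_j(t,u)=(1+\sigma)(\varphi_j(u)-\varphi_j(t))-(\varphi_j'(t)+\sigma\varphi_j'(u))(u-t).$$
Pairs which differ in a single coordinate show that $E_j\ge0$. So, at an extremal pair, every $E_j$ attains its minimum value $0$.

Take $j$ with $t=x_j\ne y_j=u$, and put $\lambda=(\varphi_j'(u)-\varphi_j'(t))/(u-t)>0$. The partial derivatives
$$\partial_tE_j=(u-t)(\sigma\lambda-\varphi_j''(t)),\qquad \partial_uE_j=(u-t)(\lambda-\sigma\varphi_j''(u))$$
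exist in $[-\infty,\infty]$, and hence vanish at a minimum. Therefore
$$\varphi_j''(t)=\sigma\lambda<\lambda/\sigma=\varphi_j''(u),$$
and we can take $\Phi(x)=\sum_j\arctan\varphi_j''(x_j)$. □

## 3. Relaxed Algorithm

We recall the algorithm of Ref. 4. Let $f$ be a Bregman function, let $i(k)\in\{1,\dots,m\}$ be a control sequence, and let $\alpha_k\ge0$. The control is *almost cyclical with constant $r$* if every index occurs in every $r$ consecutive iterations.

Start from $x^0\in S$ and $z^0\ge0$ such that

$$\nabla f(x^0)=-A^Tz^0. \tag{7}$$

At iteration $k$, with $i=i(k)$, find $y^k\in S$ and $\beta_k\in\mathbb R$ such that

$$\nabla f(y^k)=\nabla f(x^k)+\beta_ka^i,\qquad s_i(y^k)=(1-\alpha_k)s_i(x^k). \tag{8}$$

Then define $x^{k+1}\in S$ and $z^{k+1}$ by

$$c_k=\min\{z_i^k,\beta_k\}, \tag{9}$$
$$\nabla f(x^{k+1})=\nabla f(x^k)+c_ka^i,\qquad z^{k+1}=z^k-c_ke^i. \tag{10}$$

The step is *full* if $c_k=\beta_k$, and *truncated* otherwise. An infinite sequence satisfying (7)–(10) is called a *run*.

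Strict monotonicity of $\nabla f$ makes each step unique when it exists. For $\alpha_k\le1$, existence is ensured in Ref. 4 by the hypothesis of strong zone consistency, which requires the relevant projections to lie in $S$. If $S=\mathbb R^n$, the step exists for every $\alpha_k$. Indeed, $y^k$ is then the minimizer of $D(\cdot,x^k)$ on the hyperplane in (8), the number $c_k$ lies between $0$ and $\beta_k$, and the range of $\nabla f$ is convex (Ref. 13, Theorem 26.5). Our results apply to any run, whatever the reason for its existence.

## 4. Convergence Results

Fix a run. In statements about step $k$, the letter $i$ stands for $i(k)$. The first two propositions rearrange computations from Ref. 4. The argument then follows the iterates until they first leave a ball around a cluster point, a device familiar from the study of unrestricted controls (see, e.g., Refs. 8 and 14).

**Proposition 4.1.** For all $k$, we have $z^k\ge0$ and $\nabla f(x^k)=-A^Tz^k$. There is $\gamma_k\in[0,\alpha_k]$, equal to $\alpha_k$ for a full step, such that

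$$s_i(x^{k+1})=(1-\gamma_k)s_i(x^k), \tag{11}$$
$$D(x^{k+1},x^k)+D(x^k,x^{k+1})=\gamma_kc_ks_i(x^k). \tag{12}$$

Moreover, $c_ks_i(x^k)\ge0$. For a truncated step, $s_i(x^k)>0$ and $z_i^{k+1}=0$.

**Proof.** The first assertion follows by induction from (7), (9) and (10). For a full step, $x^{k+1}=y^k$, which gives (11). For a truncated step, $0\le c_k=z_i^k<\beta_k$. Then $z_i^{k+1}=0$, and strict monotonicity of $\nabla f$ yields
$$0\le\langle a^i,x^{k+1}-x^k\rangle<\langle a^i,y^k-x^k\rangle=\alpha_ks_i(x^k).$$
This proves (11) and $s_i(x^k)>0$.

Equation (12) follows from (4), (10) and (11). It shows that $c_ks_i(x^k)\ge0$ if $\gamma_k>0$. If $\gamma_k=0$, it gives $x^{k+1}=x^k$, so that $c_k=0$. □

Introduce the dual values and their increments,
$$q_k=f(x^k)+\langle z^k,Ax^k-b\rangle,\qquad d_k=q_{k+1}-q_k.$$

**Proposition 4.2.** For every $v\in\bar S$, feasible or not, and every $\bar\alpha\ge\alpha_k$,

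$$f(v)-q_k=D(v,x^k)+\langle z^k,b-Av\rangle, \tag{13}$$
$$D(v,x^{k+1})-D(v,x^k)=c_ks_i(v)-d_k, \tag{14}$$
$$d_k=D(x^{k+1},x^k)+c_ks_i(x^{k+1}), \tag{15}$$
$$\bar\alpha d_k\ge D(x^{k+1},x^k)-(\bar\alpha-1)D(x^k,x^{k+1}). \tag{16}$$

Equality holds in (16) if $\bar\alpha=\gamma_k$.

**Proof.** Substituting $\nabla f(x^k)=-A^Tz^k$ in (2) gives (13). Subtracting two consecutive instances of (13) gives (14), and (15) is the case $v=x^{k+1}$. The case $v=x^k$ reads
$$d_k=c_ks_i(x^k)-D(x^k,x^{k+1}).$$
Multiply by $\bar\alpha$, and use $\bar\alpha c_ks_i(x^k)\ge\gamma_kc_ks_i(x^k)$ together with (12). □

For the rest of this section, assume that $C\cap\bar S\ne\emptyset$ and that $0\le\alpha_k\le\bar\alpha$ for all $k$, where one of the following holds:

(U1) $\bar\alpha=1$;

(U2) $1<\bar\alpha<1+\sigma$;

(U3) $\bar\alpha=1+\sigma$, and $f$ is oriented.

**Corollary 4.1.** We have $d_k\ge0$, $\sum_kd_k<\infty$, and $q_k\le f(u)$ for every $u\in C\cap\bar S$. The sequence $\{x^k\}$ is bounded.

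**Proof.** The first claim follows from (3) and (16). For $u\in C\cap\bar S$, (13) gives
$$0\le D(u,x^k)\le f(u)-q_k\le f(u)-q_0.$$
The remaining claims follow, the last one by Definition 2.1(ii). □

**Proposition 4.3.** Let $v\in\bar S$. Let $B$ be a closed ball centered at $v$, so small that $s_j(x)/s_j(v)\ge1/2$ on $B$ for every $j$ with $s_j(v)\ne0$. If $x^k,x^{k+1}\in B$, then

$$0\le c_ks_i(v)\le2d_k. \tag{17}$$

**Proof.** This is clear if $s_i(v)=0$. Otherwise, $s_i(v)$ and $s_i(x^k)$ have the same sign, so $c_ks_i(v)\ge0$ by Proposition 4.1. Hence $c_ks_i(v)\le2c_ks_i(x^{k+1})\le2d_k$, by (15). □

Thus the iterates can escape from a cluster point only by a jump, as we now show.

**Proposition 4.4.** Let $v$ be a cluster point of $\{x^k\}$, and suppose that $\{x^k\}$ does not converge. Then there are indices $l_j\to\infty$ and a point $w\ne v$ such that $x^{l_j}\to v$ and $x^{l_j+1}\to w$.

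**Proof.** Choose $B$ as in Proposition 4.3, of positive radius so small that infinitely many iterates lie outside it. Take $k_j\to\infty$ with $x^{k_j}\in B$ and $x^{k_j}\to v$. Let $l_j\ge k_j$ be the first index with $x^{l_j+1}\notin B$. By (14) and (17),
$$D(v,x^{l_j})\le D(v,x^{k_j})+\sum_{k\ge k_j}d_k.$$
The right-hand side tends to $0$, by Definition 2.1(iii) and Corollary 4.1. So $x^{l_j}\to v$, by Proposition 2.1. The points $x^{l_j+1}$ are bounded and lie outside $B$, and it remains to pass to a subsequence. □

**Proposition 4.5.** The sequence $\{x^k\}$ converges.

**Proof.** Suppose that it does not. Under (U1) or (U2), inequality (16) gives $\bar\alpha d_k\ge\eta D(x^{k+1},x^k)$, with $\eta=1$ or $\eta=1-(\bar\alpha-1)/\sigma>0$, respectively. Hence $x^{k+1}-x^k\to0$ by Proposition 2.1, contrary to Proposition 4.4.

Under (U3), let $v$ maximize the function $\Phi$ of Definition 2.2 over the compact set of cluster points. Take $l_j$ and $w$ from Proposition 4.4. Passing to the limit in (16) along $l_j$, we obtain $D(w,v)\le\sigma D(v,w)$. So $(v,w)$ is extremal, and $\Phi(w)>\Phi(v)$. This is impossible, because $w$ is a cluster point. □

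No lower bound on the parameters has been used so far. To identify the limit, we require

$$\sum_{k:\,i(k)=i}\omega_R(\theta\alpha_k)=\infty,\qquad\text{for all } i\in\{1,\dots,m\}\text{ and all }R,\theta>0. \tag{18}$$

**Proposition 4.6.** Assume (18), and let $v=\lim x^k$. If $s_i(v)\ne0$ for some $i$, then $s_i(v)>0$, and $z_i^k=0$ for all large $k$.

**Proof.** Take $B$ as in Proposition 4.3, and $k_0$ such that $x^k\in B$ for $k\ge k_0$. Let $J=\{k\ge k_0:i(k)=i\}$. By (17), $\sum_{k\in J}|c_k|<\infty$.

Let $R$ bound all the $\|x^k\|$, and put $\theta=|s_i(v)|/(2\|a^i\|)$. If step $k\in J$ is full, (11) gives $\|x^{k+1}-x^k\|\ge\theta\alpha_k$. Then, by (6) and (10),
$$\omega_R(\theta\alpha_k)\le|c_k|\,\|a^i\|.$$
In view of (18), some step $l\in J$ must be truncated. Proposition 4.1 gives $z_i^{l+1}=0$ and $s_i(x^l)>0$, whence $s_i(v)>0$. Now (17) shows that $c_k\ge0$ for all $k\in J$. So $z_i^k$ cannot increase again, and it stays equal to $0$. □

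We can now state the convergence theorem.

**Theorem 4.1.** Assume that:

(i) $f$ is a Bregman function with zone $S$, and $C\cap\bar S\ne\emptyset$;

(ii) $0\le\alpha_k\le\bar\alpha$, where (U1), (U2) or (U3) holds;

(iii) the control and the parameters satisfy (18).

Then, for every run, $x^k$ converges to the unique solution $x^*$ of (1), and $q_k\to f(x^*)$. The multipliers of the constraints which are inactive at $x^*$ vanish after finitely many iterations.

**Proof.** By Propositions 4.5 and 4.6, $x^k$ converges to some $v\in C\cap\bar S$, and $\langle z^k,b-Av\rangle=0$ for large $k$. For these $k$, (13) gives $f(v)-q_k=D(v,x^k)$, which tends to $0$. By Corollary 4.1, $f(v)\le f(u)$ for every $u\in C\cap\bar S$. Uniqueness follows from strict convexity, and the last assertion is contained in Proposition 4.6. □

**Corollary 4.2.** Condition (18) holds in each of the following cases:

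(i) for some $\epsilon>0$, every constraint is used infinitely often with $\alpha_k\ge\epsilon$;

(ii) $f$ is strongly convex on bounded convex subsets of $S$, and $\sum_{i(k)=i}\alpha_k=\infty$ for every $i$;

(iii) $f(x)=\sum_j|x_j|^p$ with $p>2$, and $\sum_{i(k)=i}\alpha_k^{p-1}=\infty$ for every $i$.

**Proof.** In case (i), use $\omega_R(\theta\epsilon)>0$. In case (ii), $\omega_R(t)\ge\min\{1,\mu_Rt\}$ for some $\mu_R>0$. In case (iii), the derivative of $|\cdot|^p$ increases by at least $2p(h/2)^{p-1}$ over any interval of length $h$. Hence $\omega_R(t)\ge\min\{1,2p(t/(2\sqrt n))^{p-1}\}$. □

Case (i), with (U1), contains Theorem 4.1 of Ref. 4. Case (ii) covers quadratics, $\sum_j|x_j|^p$ with $1<p<2$, and the entropy, even when the solution lies on the boundary of the orthant.

**Observation 4.1.** Hypothesis (ii) of Theorem 4.1 was used only to obtain $d_k\ge0$ and Proposition 4.5. Both also follow from a sufficient ascent test $d_k\ge\eta D(x^{k+1},x^k)$ with a fixed $\eta>0$. So (18) replaces the lower bound on the parameters in such safeguarded versions of the algorithm as well.

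## 5. Convergence without Dual Ascent

In this section, $f$ is differentiable on $S=\mathbb R^n$ and satisfies, for some $0<\mu<M$,

$$(\mu/2)\|x-y\|^2\le D(x,y)\le(M/2)\|x-y\|^2. \tag{19}$$

Such an $f$ is a Bregman function. Put $\tau=\sqrt{\mu/M}$. Let $H\ge1$ be the least constant such that
$$\sum_i|\zeta_i|\le H\Big\|\sum_i\zeta_i\,a^i/\|a^i\|\Big\|$$
whenever the rows with $\zeta_i\ne0$ are linearly independent. It depends only on $A$.

**Theorem 5.1.** Assume (19) and $C\ne\emptyset$. Let the control be almost cyclical with constant $r$, let $0<\epsilon\le1$, and suppose that

$$\epsilon\le\alpha_k\le1+\tau+\delta,\qquad\text{where }\ \delta=\frac{\epsilon^2\tau^4(1-\tau)}{20H^2r^2}. \tag{20}$$

Then every run satisfies $\sum_k\|x^k-x^*\|^2<\infty$, where $x^*$ is the solution of (1).

We prepare the proof with two lemmas. Multiplying $f$ or a constraint by a positive number only rescales the dual variables. We may therefore assume that $\|a^i\|=1$, $\mu=\tau$ and $M=1/\tau$. Define
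$$E(x,y)=D(y,x)-\tau D(x,y),\qquad \Phi(x)=D(x^*,x)-\tfrac12\|x-x^*\|^2.$$
The idea is that a step with $E=0$ increases $\Phi$ in proportion to its squared length. Steps of nearly this kind, which are the only ones that can lose dual value, cannot then predominate.

We use the standard fact that a convex function $F$ on $\mathbb R^n$ with $\Lambda$-Lipschitz gradient has Bregman distance at least $\|\nabla F(y)-\nabla F(x)\|^2/(2\Lambda)$ (Ref. 15, Theorem 2.1.5). Inequality (21) below is a form of the interpolation inequality of Ref. 16.

**Lemma 5.1.** Let $u=y-x$ and $g=\nabla f(y)-\nabla f(x)$. Then

$$E(x,y)\ge\frac{\tau}{2(1-\tau)}\|g-u\|^2, \tag{21}$$
$$\frac{1-\tau}{2}\|u\|^2=(1+\tau)(\Phi(y)-\Phi(x))+E(x,y)-\langle g-u,\ y-x^*+\tau(x-x^*)\rangle. \tag{22}$$

**Proof.** Apply the quoted fact to $F=f-(\tau/2)\|\cdot\|^2$, with $\Lambda=1/\tau-\tau$. This gives
$$D(y,x)\ge\frac\tau2\|u\|^2+\frac{\tau\|g-\tau u\|^2}{2(1-\tau^2)}=\frac{\tau\,(\|u\|^2+\|g\|^2-2\tau\langle g,u\rangle)}{2(1-\tau^2)}.$$
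By (4), $E(x,y)=(1+\tau)D(y,x)-\tau\langle g,u\rangle$, and (21) follows.

Next, (5) gives
$$\Phi(y)-\Phi(x)=D(x,y)-\tfrac12\|u\|^2+\langle g-u,x-x^*\rangle.$$
Multiply by $1+\tau$, and substitute $(1+\tau)D(x,y)=\|u\|^2+\langle g-u,u\rangle-E(x,y)$, which also follows from (4). The result is (22). □

The second lemma is an error bound of the kind due to Hoffman (Ref. 17), and used for dual ascent methods by Luo and Tseng (Ref. 18). Write $u^k=x^{k+1}-x^k$.

**Lemma 5.2.** For $k\ge r$,

$$\|x^k-x^*\|\le\frac{H}{\epsilon\tau}\sum_{j=k-r}^{k-1}\|u^j\|. \tag{23}$$

**Proof.** Denote the sum by $\Delta$. Fix a row $i$, and let $l\in[k-r,k-1]$ be the last iteration before $k$ which uses it. If step $l$ is full, then $|1-\alpha_l|\le1$ and (11) give
$$|s_i(x^{l+1})|=|1-\alpha_l|\,|\langle a^i,u^l\rangle|/\alpha_l\le\|u^l\|/\epsilon,$$
so that $|s_i(x^k)|\le\Delta/\epsilon$. If it is truncated, then $z_i^k=0$ and $s_i(x^k)\ge s_i(x^l)-\Delta\ge-\Delta$. Thus $s_i(x^k)\ge-\Delta/\epsilon$ always, and $s_i(x^k)\le\Delta/\epsilon$ if $z_i^k>0$.

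Let $z^*$ be a Kuhn–Tucker multiplier at $x^*$. Put $\zeta=z^k-z^*$ and $g=\nabla f(x^k)-\nabla f(x^*)=-A^T\zeta$. If $\zeta_i>0$, then $z_i^k>0$. If $\zeta_i<0$, then $s_i(x^*)=0$. In both cases,
$$\operatorname{sign}(\zeta_i)\,(s_i(x^k)-s_i(x^*))\le\Delta/\epsilon.$$
By Carathéodory's theorem for cones, $g=-A^T\zeta'$, where $\zeta'$ is supported on linearly independent rows and each nonzero $\zeta_i'$ has the sign of $\zeta_i$. Hence
$$\langle g,x^k-x^*\rangle=\sum_i\zeta_i'\,(s_i(x^k)-s_i(x^*))\le H\|g\|\Delta/\epsilon.$$
The left-hand side is at least $\tau\|x^k-x^*\|^2$ by (19), and at least $\tau\|g\|^2$ by the quoted fact. It is therefore at least $\tau\|g\|\,\|x^k-x^*\|$. This proves (23) if $g\ne0$. If $g=0$, then $x^k=x^*$. □

**Proof of Theorem 5.1.** Let $\bar\alpha=1+\tau+\delta$ and $K=Hr/(\epsilon\tau)\ge1$. Put
$$U_N=\sum_{k<N}\|u^k\|^2,\qquad X_N=\sum_{k\le N}\|x^k-x^*\|^2,\qquad E_N=\sum_{k<N}E(x^k,x^{k+1}).$$
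Below, $O(1)$ denotes a constant independent of $N$. Squaring (23) and summing, we get

$$X_N\le K^2U_N+O(1). \tag{24}$$

By (16) and (19), $\bar\alpha d_k\ge E(x^k,x^{k+1})-\delta\|u^k\|^2/(2\tau)$. By (13), $q_N\le f(x^*)-D(x^*,x^N)$. Therefore

$$E_N+\bar\alpha D(x^*,x^N)\le\frac{\delta}{2\tau}U_N+O(1). \tag{25}$$

Now sum (22) over the pairs $(x^k,x^{k+1})$ with $k<N$. By the Cauchy–Schwarz inequality, (21) and (24), the inner products contribute at most
$$2\Big(\frac{2(1-\tau)}{\tau}E_N\Big)^{1/2}X_N^{1/2}\le\frac{8K^2}{\tau}E_N+\frac{1-\tau}{4K^2}X_N\le\frac{8K^2}{\tau}E_N+\frac{1-\tau}{4}U_N+O(1).$$
Since $\Phi(x^N)\le D(x^*,x^N)$, it follows with (25) that
$$\frac{1-\tau}{4}U_N\le\frac{9K^2}{\tau}\big[E_N+\bar\alpha D(x^*,x^N)\big]+O(1)\le\frac{9K^2\delta}{2\tau^2}U_N+O(1).$$
By (20), the last coefficient equals $9(1-\tau)/40$, which is less than $(1-\tau)/4$. So $U_N$ is bounded, and so is $X_N$, by (24). □

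Dual ascent can indeed fail in the range (20), whatever the matrix. With the normalization above, let $a=-a^{i(0)}$ and
$$f(x)=(\tau/2)\|x+a\|^2+\tfrac12(1/\tau-\tau)\max\{0,\langle a,x\rangle\}^2.$$
Then $D(\tau a,-a)=\tau(1+\tau)$ and $D(-a,\tau a)=1+\tau$. Together with (21), this gives $\sigma(f)=\tau$. Start from $x^0=-a$ and $z^0=0$, and choose $b_{i(0)}$ so that $x^1=\tau a$. The step is full, and
$$\alpha_0d_0=(1+\tau)(1+\tau-\alpha_0),$$
which is negative for $\alpha_0>1+\tau$.

## 6. Sharpness of the Bounds

We first show that, when all matrices are allowed, $1+\sigma$ cannot be exceeded.

**Theorem 6.1.** Let $n\ge2$, let $f$ be an essentially smooth Bregman function, and let $\alpha>1+\sigma(f)$. There exist $A$ and $b$ such that:

(i) $C$ is bounded, $Av<b$ for some $v\in S$, and every constraint hyperplane meets $S$;

(ii) some run with cyclic control and $\alpha_k\equiv\alpha$ has a periodic, nonconstant primal sequence, all of whose points are infeasible.

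If $S=\mathbb R^n$ and $f$ attains its minimum, the run can be chosen with $z^0=0$.

For essentially smooth $f$, Bregman projections on hyperplanes which meet $S$ lie in $S$ (Ref. 14). So these examples satisfy all the hypotheses of the main theorem of Ref. 4, except $\alpha_k\le1$.

The construction has two parts: one overrelaxed step which moves away from $v$ in the sense of $D$, and a return to the starting point by short steps. By Theorem 26.5 of Ref. 13, $\nabla f$ is a homeomorphism of $S$ onto the open convex set $S^*=\operatorname{int}\operatorname{dom}f^*$. Its inverse is $\nabla f^*$, and the conjugate $f^*$ is essentially smooth and strictly convex on $S^*$.

Given $v\in S$, call an ordered pair $(x,y)\in S\times S$ a *link* if

$$\langle\nabla f(x)-\nabla f(y),\ x+(y-x)/\alpha-v\rangle>0. \tag{26}$$

The next lemma is close in spirit to Houthakker's construction of chains of revealed preference (Ref. 19).

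**Lemma 6.1.** Let $v,x,y\in S$ and $D(v,y)>D(v,x)>0$. For every sufficiently large $N$, there are $w^0=y,w^1,\dots,w^N=x$ in $S$ such that each $(w^{j-1},w^j)$ is a link.

**Proof.** On $S^*$, consider
$$\Psi(p)=D(v,\nabla f^*(p))=f^*(p)-\langle p,v\rangle+f(v).$$
This function is strictly convex and continuously differentiable, with $\nabla\Psi(p)=\nabla f^*(p)-v$. It attains its minimum value $0$ at $o=\nabla f(v)$.

Along the part in $S^*$ of any ray from $o$, the function $\Psi$ has positive derivative and tends to $\infty$. If the ray stays in $S^*$, the latter follows from convexity. Otherwise, $\|\nabla f^*\|\to\infty$ at the exit point, and Definition 2.1(ii) applies.

Since $n\ge2$, there is a $C^1$ path $\xi(t)$, $0\le t\le1$, in the unit sphere which joins the direction of $\nabla f(y)-o$ to that of $\nabla f(x)-o$. Let $p(t)$ be the unique point of the ray from $o$ in direction $\xi(t)$ such that
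$$\Psi(p(t))=(1-t)D(v,y)+tD(v,x).$$
Then $p(0)=\nabla f(y)$ and $p(1)=\nabla f(x)$. By the implicit function theorem, $p$ is $C^1$, and
$$\langle\nabla\Psi(p(t)),p'(t)\rangle=D(v,x)-D(v,y)<0.$$
Put $w^j=\nabla f^*(p(j/N))$. By uniform continuity of $p'$, as $N\to\infty$,
$$N\langle\nabla f(w^{j-1})-\nabla f(w^j),\,w^j-v\rangle\longrightarrow D(v,y)-D(v,x)>0,$$
uniformly in $j$. The left-hand side of (26) for $(w^{j-1},w^j)$ is the sum of this inner product and
$$(1-1/\alpha)\langle\nabla f(w^{j-1})-\nabla f(w^j),\,w^{j-1}-w^j\rangle\ge0.$$
So it is positive for all $j$ when $N$ is large. □

**Lemma 6.2.** There are $v,x,y\in S$ such that $(x,y)$ is a link and $D(v,y)>D(v,x)>0$. If $S=\mathbb R^n$ and $\hat x$ minimizes $f$, we can also arrange that $D(v,y)>D(v,\hat x)>D(v,x)$.

**Proof.** Since $\alpha-1>\sigma$, there are $x\ne y$ in $S$ with
$$\eta=[(\alpha-1)D(x,y)-D(y,x)]/\alpha>0.$$
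After a small perturbation, $\nabla f(x)$ and $\nabla f(y)$ are linearly independent. Let $g=\nabla f(y)-\nabla f(x)$ and $u=x+(y-x)/\alpha\in S$. By (4) and (5),

$$D(v,y)-D(v,x)=\eta-\langle g,v-u\rangle. \tag{27}$$

Condition (26) reads $\langle g,v-u\rangle>0$. It forces $v\ne x$, because $\langle g,x-u\rangle<0$. So any $v\in S$ with $0<\langle g,v-u\rangle<\eta$ has the required properties, for instance $v=u+tg$ with $t>0$ small.

For the last assertion, $\nabla f(\hat x)=0$, so $D(v,\hat x)-D(v,x)$ is an affine function of $v$ with gradient $\nabla f(x)$. Since $g$ and $\nabla f(x)$ are independent, some $v\in\mathbb R^n$ satisfies
$$\langle g,v-u\rangle=\eta/2,\qquad D(v,\hat x)-D(v,x)=\eta/4.$$
The claim follows from (27). □

**Proof of Theorem 6.1.** The two lemmas give a closed chain of links $w^0,w^1,\dots,w^m=w^0$ with $m>n$. In the case of the last assertion, apply Lemma 6.1 from $y$ to $\hat x$ and from $\hat x$ to $x$, and number the chain so that $w^0=\hat x$. Since (26) is an open condition, we may move $w^1,\dots,w^n$ slightly so that $\nabla f(w^0),\dots,\nabla f(w^n)$ are affinely independent.

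For $1\le i\le m$, define
$$a^i=\nabla f(w^{i-1})-\nabla f(w^i),\qquad b_i=\langle a^i,\ w^{i-1}+(w^i-w^{i-1})/\alpha\rangle.$$
By (26), $a^i\ne0$ and $Av<b$. The $i$th hyperplane meets the segment $[w^{i-1},w^i]\subset S$. The rows span $\mathbb R^n$ and sum to zero, so every vector is a nonnegative combination of them. Hence $C$ is bounded, and (7) holds for $x^0=w^0$ and some $z^0\ge0$. If $w^0=\hat x$, take $z^0=0$.

Finally,
$$s_i(w^{i-1})=\langle a^i,w^i-w^{i-1}\rangle/\alpha<0,\qquad s_i(w^i)=(1-\alpha)s_i(w^{i-1}).$$
So, if $x^k=w^{i-1}$ and $i(k)=i$, then (8) is solved by $y^k=w^i$ and $\beta_k=-1$. The step is full, and $x^{k+1}=w^i$. Under cyclic control, the run traverses the chain forever. □

Call $\alpha>0$ *safe* for $f$ if, on every feasible problem (1), every run with almost cyclical control and $\alpha_k\equiv\alpha$ converges to the solution.

**Corollary 6.1.** Let $n\ge2$, and let $f$ be an essentially smooth Bregman function. The set of safe values is $(0,1+\sigma)$ or $(0,1+\sigma]$. It is the latter if $\sigma=0$ or $f$ is oriented. In particular:

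(i) it contains $(0,2)$ if and only if $f$ is quadratic;

(ii) it is $(0,1]$ for the entropy and for $\sum_j\cosh x_j$;

(iii) it is $(0,3-\sqrt3]$ for $\sum_jx_j^4$.

**Proof.** Combine Theorems 4.1 and 6.1 with Corollary 4.2(i) and Section 2. In (ii), we have $\sigma=0$. To see this, fix $x$ and let $y$ differ from it in the first coordinate only. The ratio in (3) tends to $0$ as $y_1\to0$ for the entropy, and as $y_1\to\infty$ for the hyperbolic cosine. □

The cycles need not be long. Take $f(x)=(x_1^4+x_2^4)/4$, $\alpha=3/2$, all $b_i=1/3$, and the rows
$$(7,9),\quad(9,-7),\quad(-7,-9),\quad(-9,7).$$
Started at $(2,1)$, the cyclic method visits $(1,-2)$, $(-2,-1)$ and $(-1,2)$, and returns to $(2,1)$. The solution is the origin.

We turn to condition (18). For a single violated constraint and $\alpha_k<1$, each step multiplies the residual by $1-\alpha_k$. So the divergence of $\sum\alpha_k$ in Corollary 4.2(ii) cannot be omitted. For flatter functions, more is needed.

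**Theorem 6.2.** Let $\varphi$ be an even $C^1$ function on $\mathbb R$. Assume that $\varphi'$ is strictly increasing, is convex on $[0,\infty)$, and satisfies $\varphi'(t)=o(t)$ as $t\to0$. Let $t_j\in(0,1]$, $j\ge0$, satisfy $\sum_j\varphi'(t_j)<\infty$.

Then, for the Bregman function $f(x)=\varphi(x_1)+\varphi(x_2)$, there are a feasible problem with two constraints and a cyclic run which converges to an infeasible point, although
$$\alpha_k\in(0,1),\qquad \alpha_{2j}/t_j\to1,\qquad\alpha_{2j+1}/t_j\to1.$$

**Proof.** The function $\varphi'$ maps $\mathbb R$ onto $\mathbb R$, which gives Definition 2.1(ii). Also, $t_j\to0$. Define $h_0=0$ and
$$\varphi'(h_{k+1})=\varphi'(h_k)+\varphi'(t_j),\qquad j=\lfloor k/2\rfloor.$$
Then $h_k$ increases strictly to a finite limit $h$. For $k\ge1$, convexity of $\varphi'$ gives
$$h_{k+1}-h_k\le\varphi'(t_j)\,h_1/\varphi'(h_1)=o(t_j).$$
Use alternately the constraints $x_1+x_2\le-h-1$ and $-x_1+x_2\le-h-1$. Let $z^0=0$ and
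$$x^{2j}=(0,-h_{2j}),\qquad x^{2j+1}=(-t_j,-h_{2j+1}).$$
Then (7) holds, and $\nabla f(x^{k+1})-\nabla f(x^k)=-\varphi'(t_j)a^{i(k)}$.

Step $k$ reduces the violation of its constraint by $t_j+h_{k+1}-h_k$, and leaves it positive. It is therefore a full step, whose parameter $\alpha_k\in(0,1)$ is the ratio of this reduction to the violation before the step. The violations tend to $1$, so $\alpha_k/t_j\to1$. The limit $(0,-h)$ violates both constraints. □

For $\varphi(t)=|t|^p$ with $p>2$, and any $0<q<p-1$, the choice $t_j=(j+1)^{-1/q}$ shows that the exponent in Corollary 4.2(iii) cannot be replaced by $q$.

Moreover, every sequence $t_j\to0$ in $(0,1]$ satisfies the hypotheses of Theorem 6.2 for some $\varphi$. It suffices to put, for $t\ge0$,
$$\varphi'(t)=\sum_{l\ge1}\frac{2^{-l}\max\{0,t-1/l\}}{1+\#\{j:t_j>1/l\}}.$$
Thus no rate of decay of the parameters, however slow, works for all Bregman functions. A condition such as (18) has to depend on $f$.

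## 7. Final Remarks

Theorem 4.1 remains true if some constraints are equations. For those rows, one sets $c_k=\beta_k$ and leaves the sign of $z_i$ free. All their steps are full, so the proof of Proposition 4.6 shows that they hold at the limit. For $f$ and $n$ as in Theorem 6.1, the upper bound on variable parameters cannot be raised above $1+\sigma$ for equations either. Indeed, the chain constructed there is also a run for the consistent system $Ax=Av$, with the periodic parameters
$$\langle a^i,w^{i-1}-w^i\rangle/\langle a^i,w^{i-1}-v\rangle\in(0,\alpha).$$

Two questions are not settled here. First, when $0<\sigma<1$, we have proved that the single value $1+\sigma$ is safe only for oriented functions. We do not know whether it is safe for all of them. Second, the margin $\delta$ in Theorem 5.1 is small, and we do not claim that it is optimal. Theorem 6.1, applied to the example at the end of Section 5, shows only that no positive margin can serve for all matrices and cyclic controls when $n\ge2$.

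## References

1. BREGMAN, L. M., *The Relaxation Method of Finding the Common Point of Convex Sets and Its Application to the Solution of Problems in Convex Programming*, USSR Computational Mathematics and Mathematical Physics, Vol. 7, pp. 200–217, 1967.
2. CENSOR, Y., and LENT, A., *An Iterative Row-Action Method for Interval Convex Programming*, Journal of Optimization Theory and Applications, Vol. 34, pp. 321–353, 1981.
3. HILDRETH, C., *A Quadratic Programming Procedure*, Naval Research Logistics Quarterly, Vol. 4, pp. 79–85, 1957.
4. DE PIERRO, A. R., and IUSEM, A. N., *A Relaxed Version of Bregman's Method for Convex Programming*, Journal of Optimization Theory and Applications, Vol. 51, pp. 421–440, 1986.
5. LENT, A., and CENSOR, Y., *Extensions of Hildreth's Row-Action Method for Quadratic Programming*, SIAM Journal on Control and Optimization, Vol. 18, pp. 444–454, 1980.
6. TSENG, P., *Dual Ascent Methods for Problems with Strictly Convex Costs and Linear Constraints: A Unified Approach*, SIAM Journal on Control and Optimization, Vol. 28, pp. 214–242, 1990.
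7. TSENG, P., and BERTSEKAS, D. P., *Relaxation Methods for Problems with Strictly Convex Costs and Linear Constraints*, Mathematics of Operations Research, Vol. 16, pp. 462–481, 1991.
8. KIWIEL, K. C., *Free-Steering Relaxation Methods for Problems with Strictly Convex Costs and Linear Constraints*, Mathematics of Operations Research, Vol. 22, pp. 326–349, 1997.
9. THIBAULT, A., CHIZAT, L., DOSSAL, C., and PAPADAKIS, N., *Overrelaxed Sinkhorn–Knopp Algorithm for Regularized Optimal Transport*, Algorithms, Vol. 14, Article 143, 2021.
10. BAUSCHKE, H. H., BOLTE, J., and TEBOULLE, M., *A Descent Lemma beyond Lipschitz Gradient Continuity: First-Order Methods Revisited and Applications*, Mathematics of Operations Research, Vol. 42, pp. 330–348, 2017.
11. NILSSON, M., and GISELSSON, P., *The Symmetry Coefficient of Positively Homogeneous Functions*, arXiv:2504.18296, 2025.
12. SOLODOV, M. V., and SVAITER, B. F., *An Inexact Hybrid Generalized Proximal Point Algorithm and Some New Results on the Theory of Bregman Functions*, Mathematics of Operations Research, Vol. 25, pp. 214–230, 2000.
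13. ROCKAFELLAR, R. T., *Convex Analysis*, Princeton University Press, Princeton, New Jersey, 1970.
14. BAUSCHKE, H. H., and BORWEIN, J. M., *Legendre Functions and the Method of Random Bregman Projections*, Journal of Convex Analysis, Vol. 4, pp. 27–67, 1997.
15. NESTEROV, Y., *Introductory Lectures on Convex Optimization: A Basic Course*, Kluwer, Boston, Massachusetts, 2004.
16. TAYLOR, A. B., HENDRICKX, J. M., and GLINEUR, F., *Smooth Strongly Convex Interpolation and Exact Worst-Case Performance of First-Order Methods*, Mathematical Programming, Vol. 161, pp. 307–345, 2017.
17. HOFFMAN, A. J., *On Approximate Solutions of Systems of Linear Inequalities*, Journal of Research of the National Bureau of Standards, Vol. 49, pp. 263–265, 1952.
18. LUO, Z. Q., and TSENG, P., *On the Convergence Rate of Dual Ascent Methods for Linearly Constrained Convex Minimization*, Mathematics of Operations Research, Vol. 18, pp. 846–867, 1993.
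19. HOUTHAKKER, H. S., *Revealed Preference and the Utility Function*, Economica, Vol. 17, pp. 159–174, 1950.
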